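# Sharp Bounds on Critic Size for Approximate Value Iteration With Relative Errors in Undiscounted Optimal Control of Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Error bounds for undiscounted approximate value iteration assume that each new critic lies between $\underline\epsilon$ and $\overline\epsilon$ times the exact update of the previous one. We ask how complex the critics must be for this to be possible. We study the worst case over systems on $\mathbb R^n$, $n\ge2$, that have a quadratic utility, are $L$-Lipschitz in the state, and satisfy $V^*(f(x,u))\le\lambda U(x,u)$. For fixed $\lambda$, $\underline\epsilon$, and $\overline\epsilon$, the least Lipschitz constant of the square root of the critics has exact order $L^{N^*-1}$, where $N^*$ is an explicit integer. For $\overline\epsilon=1+a/\lambda$ and $\underline\epsilon=1-b/\lambda$, with $a,b>0$ and $L>1$ fixed and $\lambda\to\infty$, the least number of bits per dyadic shell of the state space is $L^{(\tau^*+o(1))n\lambda}$, where $\tau^*(a,b)$ is determined by one scalar equation. Approximating the optimal value function itself to the same accuracy takes $L^{(1+o(1))n\lambda\ln\lambda}$ bits. The saving comes from an iteration that spends the permitted error on removing fine detail before it accumulates.**

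***Index Terms*— Adaptive dynamic programming, approximate value iteration, critic complexity, metric entropy, optimal control, relaxed dynamic programming.**

## I. Introduction

Adaptive dynamic programming replaces the value function by a parametric critic, so its guarantees depend on the errors made in each update. Without discounting, a standard tool is the condition $V^*(f(x,u))\le\lambda U(x,u)$ of Lincoln and Rantzer [2], [3]. Building on Liu and Wei [4], Liu, Li, and Wang [1] combined it with a two-sided relative error condition. They showed that approximate value iteration approaches a bounded neighborhood of $V^*$ when the upper error factor is below $1+1/\lambda$. Heydari [5] and Postoyan *et al.* [6] studied stability under approximation errors. In these results the accuracy of the critic is a hypothesis.

The cost of such a hypothesis is better understood in other settings. Chow and Tsitsiklis [7] determined the complexity of discounted stochastic problems with Lipschitz transition densities. Munos and Szepesvári [8] bounded the error of fitted value iteration by how nearly the Bellman operator preserves the critic class. For deterministic dynamics, the value function may be only Hölder continuous [9], and it can be far more complex than the dynamics [10].

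Two lines of work are closest to ours. Relaxed dynamic programming [2], [3] introduced the idea of using slack in the Bellman inequality to simplify the iterates, and [3] relates its feasibility to the existence of a simple approximation of $V^*$. Recently, Moldenhauer *et al.* [11, Proposition 3] obtained a modulus of continuity for the value functions of Lipschitz systems that is uniform in the horizon, under essentially our assumptions. Tabulating the exact iterates with that modulus meets the error condition of [1], at tolerance of order $1/\lambda$, with $L^{O(n\lambda\ln\lambda)}$ bits per shell. We know of no better general bound, and of no lower bound.

In this paper, we determine the worst-case cost of the error condition. The condition compares each critic with the update of the previous critic, not with an exact iterate. The errors made now therefore affect how hard the next target is to represent. We construct an iteration that exploits this freedom (Theorem 1), and show that its Lipschitz constant has the optimal order in $L$ (Theorem 2). We then find the exact exponential growth rate in $\lambda$ of the necessary critic size (Theorem 3). The factor $\ln\lambda$ disappears from the exponent, although it is unavoidable for approximating $V^*$ (Theorem 4). Our tools include the Lipschitz envelopes of McShane [12] and the bump packings of Kolmogorov and Tikhomirov [13].

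Section II formulates the problem. Section III treats the Lipschitz constant of the critic, and Section IV treats its size. Section V gives consequences for neural networks and some examples. Section VI concludes.

We write $|\cdot|$ for the Euclidean norm, $e_1,e_2$ for the first two coordinate vectors, and $t_+=\max\{t,0\}$. Inequalities between functions hold pointwise.

## II. Problem Formulation

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\quad f(0,0)=0,$$
with a positive definite quadratic utility. We choose state coordinates in which $U(x,u)=|x|^2+u^TRu$. Let $V^*(x)$ be the infimum of $\sum_kU(x_k,u_k)$ over control sequences, with $x_0=x$. It satisfies $V^*=\mathcal TV^*$, where
$$(\mathcal TV)(x)=\inf_u\{U(x,u)+V(f(x,u))\}.$$

*Assumption 1:* For some $L\ge1$, $|f(x,u)-f(y,u)|\le L|x-y|$ for all $x,y,u$.

*Assumption 2:* For some $\lambda>0$, $V^*(f(x,u))\le\lambda U(x,u)$ for all $x,u$.

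These are the Lipschitz and growth conditions of [1], imposed here on all of $\mathbb R^n$. Let $\mathcal F(\lambda,L)$ be the class of systems satisfying them, and put $q=\lambda/(1+\lambda)$. Every system in the class has $|x|^2\le V^*(x)\le(1+\lambda)|x|^2$.

Fix tolerances $0<\underline\epsilon\le1\le\overline\epsilon$ with $\underline\epsilon<\overline\epsilon$.

*Definition 1:* A *run* for $f$ is a sequence of functions $\hat V_i:\mathbb R^n\to[0,\infty)$ such that $\hat V_0\le CV^*$ for some finite $C$ and
$$\underline\epsilon\,\mathcal T\hat V_{i-1}\le\hat V_i\le\overline\epsilon\,\mathcal T\hat V_{i-1},\qquad i\ge1.\tag{1}$$

This is condition (19) of [1]. By [1, Theorem 2], if $\overline\epsilon<1+1/\lambda$, every run is asymptotically confined between $\underline\epsilon V^*/(1+\lambda-\underline\epsilon\lambda)$ and $\overline\epsilon V^*/(1+\lambda-\overline\epsilon\lambda)$. The natural scale of the tolerances is therefore $1/\lambda$.

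We use two measures of complexity. Since critics grow quadratically, regularity is measured on their square roots.

*Definition 2:* $K^*$ is the infimum of the numbers $K$ such that every $f\in\mathcal F(\lambda,L)$ has a run in which $\sqrt{\hat V_i}$ is $K$-Lipschitz for all $i\ge1$.

A relative error condition has no smallest length scale, so we count bits on each shell $D_j=\{x:2^j\le|x|<2^{j+1}\}$.

*Definition 3:* The *size* of a family $\mathcal C$ of functions is
$$\sup_{j\in\mathbb Z}\ \log_2\#\{V|_{D_j}:V\in\mathcal C\}.$$
The family is *adequate* if every $f\in\mathcal F(\lambda,L)$ has a run with $\hat V_i\in\mathcal C$ for all $i\ge1$. We denote by $B$ the infimum of the sizes of adequate families.

Like a network architecture, the family is fixed before the system is chosen. The method of selecting critics from it is unrestricted.

## III. Approximate Value Iteration With Lipschitz Critics

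Section III-A constructs regular runs, and Section III-B shows that their regularity has the optimal order.

### A. Envelope Value Iteration

For an integer $N\ge1$, let $\alpha=\alpha_N>0$ solve $\sum_{j=1}^N\alpha^j=\lambda$. Consider the condition
$$(1-\underline\epsilon\alpha)\sum_{j=1}^N(\overline\epsilon\alpha)^j\ge\underline\epsilon\alpha.\tag{2}$$
Equivalently, $\sum_{j=1}^N(\overline\epsilon\alpha)^j\ge\sum_{j=1}^\infty(\underline\epsilon\alpha)^j$. Since $\alpha_N\downarrow q$ and $\underline\epsilon<\overline\epsilon$, it holds for large $N$. Let $N^*$ be the least $N$ that satisfies (2).

Fix any $N$ satisfying (2). The condition fails at $\underline\epsilon=\overline\epsilon=1$, so we can move the tolerances toward $1$ until it becomes an equality. This only strengthens (1), and we assume in this subsection that it has been done. Define
$$\Gamma=\frac1{1-\underline\epsilon\alpha},\qquad \Phi(t)=t+\frac{1-t}{\Gamma},$$
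and, for $0\le k\le N$,
$$t_k=\frac{\sum_{j=1}^k\alpha^j}{\Gamma-1},\qquad w_k=\frac{\sum_{j=1}^k(\overline\epsilon\alpha)^j}{\Gamma-1},\qquad K_k^2=\Gamma\sum_{j=0}^{k-1}L^{2j}.$$
Because $\Phi(t)=\underline\epsilon\alpha\,(t+1/(\Gamma-1))$, we have
$$t_{k+1}=\frac{\Phi(t_k)}{\underline\epsilon},\qquad w_{k+1}=\frac{\overline\epsilon\,\Phi(w_k)}{\underline\epsilon},\qquad t_N=\frac{\lambda}{\Gamma-1},\qquad w_N=1.\tag{3}$$
Also $t_k\le w_k\le1$. The ratio $w_k/t_k$ is a weighted average of $\overline\epsilon,\dots,\overline\epsilon^{\,k}$ and is nondecreasing in $k$. Hence
$$w_jt_k\le w_jt_N\le t_j,\qquad 1\le j,k\le N.\tag{4}$$

For a function $0\le Z\le\Gamma|x|^2$, define its *envelope* $\mathcal SZ$ by
$$\sqrt{\mathcal SZ}=\max_{1\le k\le N}\sqrt{w_k}\,E_k,\qquad E_k(y)=\sup_x\big\{\sqrt{Z(x)}-K_k|x-y|\big\}.$$
The operator $\mathcal S$ depends on $\lambda$, $L$, $N$, and the tolerances, but not on the system. Envelope value iteration is the recursion $\hat V_{i+1}=\mathcal S(\underline\epsilon\,\mathcal T\hat V_i)$.

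For nonnegative functions, we write $V'\succeq_{t,K}V$ if
$$\sqrt{V'(y)}\ge\sqrt t\,\big(\sqrt{V(x)}-K|x-y|\big)\qquad\text{for all }x,y.$$
The relation persists when $t$ is decreased. For $0<c\le1$, it implies both $cV'\succeq_{t,K}cV$ and $V'\succeq_{t/c,K}cV$.

The first lemma extends the contraction argument of [2] to values at two different states.

*Lemma 1:* Let Assumption 1 hold, and let $\Gamma\ge1$ be any number with $\mathcal TV\le\Gamma|x|^2$. If $V'\succeq_{t,K}V$ with $0\le t\le1$, then
$$\mathcal TV'\succeq_{\Phi(t),K'}\mathcal TV,\qquad K'=\sqrt{\Gamma+L^2K^2}.$$

*Proof:* Fix $x,y,u$, and put $d=|x-y|$. Consider the planar vectors
$$p=\Big(\sqrt{U(x,u)},\sqrt{tV(f(x,u))}\Big),\qquad p'=\Big(\sqrt{U(y,u)},\sqrt{V'(f(y,u))}\Big).$$
Componentwise, $0\le p\le p'+(d,\sqrt t\,KLd)$. Therefore $|p'|\ge|p|-d\sqrt{1+tL^2K^2}$. Moreover,
$$|p|^2\ge(1-t)|x|^2+t\,\mathcal TV(x)\ge\Phi(t)\,\mathcal TV(x).$$
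Since $\Phi(t)\ge\max\{t,1/\Gamma\}$, we have $1+tL^2K^2\le\Phi(t)K'^2$. Taking the infimum of $|p'|$ over $u$ gives the claim. ∎

*Lemma 2:* Let $0\le Z\le\Gamma|x|^2$, and let $k$ range over $1,\dots,N$.

1) $Z\le\mathcal SZ\le\Gamma|x|^2$.
2) $\mathcal SZ\succeq_{w_k,K_k}\mathcal SZ$ for all $k$. In particular, $\sqrt{\mathcal SZ}$ is $K_N$-Lipschitz.
3) If $Z\succeq_{w_k/c,K_k}Z$ for all $k$, then $\mathcal SZ\le cZ$.
4) If $V^*\succeq_{t_k,K_k}Z$ for all $k$, then $V^*\succeq_{t_k,K_k}\mathcal SZ$ for all $k$.

*Proof:* Each $E_k$ is $K_k$-Lipschitz, and $E_k$ is nonincreasing in $k$. Since $K_k\ge\sqrt\Gamma$, we have $\sqrt{Z(y)}\le E_k(y)\le\sqrt\Gamma|y|$. Together with $w_k\le w_N=1$, this proves 1). The hypothesis of 3) says that $\sqrt{w_k}E_k\le\sqrt{cZ}$, which proves 3).

For all $j,k,x,y$,
$$\sqrt{w_j}\,E_j(x)-K_k|x-y|\le\begin{cases}E_k(y),&j\ge k,\\ \sqrt{w_j}\,E_j(y),&j<k.\end{cases}\tag{5}$$
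After multiplication by $\sqrt{w_k}$, the right side is at most $\sqrt{\mathcal SZ(y)}$. Maximizing over $j$ proves 2).

The hypothesis of 4) says that $\sqrt{t_j}E_j\le\sqrt{V^*}$ for all $j$. After multiplication by $\sqrt{t_k}$, the right side of (5) is at most $\sqrt{V^*(y)}$; when $j<k$ this uses (4). This proves 4). ∎

The next theorem allows the envelope to be stored with a rounding factor $\kappa$.

*Theorem 1:* Let $f\in\mathcal F(\lambda,L)$ and $\kappa\ge1$. Suppose that $\hat V_0=0$ and
$$\kappa^{-1}\mathcal SZ_i\le\hat V_{i+1}\le\mathcal SZ_i,\qquad Z_i=\underline\epsilon\,\mathcal T\hat V_i.\tag{6}$$
Then, for all $i\ge0$,
$$\kappa^{-1}\underline\epsilon\,\mathcal T\hat V_i\le\hat V_{i+1}\le\kappa\overline\epsilon\,\mathcal T\hat V_i.\tag{7}$$
Moreover, $\underline\epsilon|x|^2\le\mathcal SZ_i\le\Gamma|x|^2$, and $\sqrt{\mathcal SZ_i}$ is Lipschitz with constant $K_N\le\sqrt{N\Gamma}\,L^{N-1}$.

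*Proof:* We prove by induction on $i$ that
$$V^*\succeq_{t_k,K_k}\hat V_i,\qquad \hat V_i\succeq_{w_k/\kappa,K_k}\hat V_i,\qquad 0\le k\le N.\tag{8}$$
These relations are trivial when $i=0$ or $k=0$. Assume that they hold for $i$.

The first relation, with $k=N$ and $y=x$, gives $\hat V_i\le V^*/t_N$. By Assumption 2 and (3),
$$\mathcal T\hat V_i(x)\le|x|^2+\frac{V^*(f(x,0))}{t_N}\le\Big(1+\frac\lambda{t_N}\Big)|x|^2=\Gamma|x|^2.$$
Thus $\mathcal SZ_i$ is defined, and Lemma 1 applies to both relations in (8). We use $\mathcal TV^*=V^*$, the scaling rules for $\succeq$, the recursions (3), and $\Phi(w/\kappa)\ge\Phi(w)/\kappa$. For $0\le k<N$, this gives
$$V^*\succeq_{t_{k+1},K_{k+1}}Z_i,\qquad Z_i\succeq_{w_{k+1}/c,K_{k+1}}Z_i,\qquad c=\kappa\overline\epsilon/\underline\epsilon.$$
Parts 1) and 3) of Lemma 2 yield $Z_i\le\mathcal SZ_i\le cZ_i$, and (7) follows. Parts 2) and 4), combined with (6), give (8) for $i+1$.

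The remaining claims follow from Lemma 2 and $\mathcal T\hat V_i\ge|x|^2$. ∎

*Remark 1:* The proof also shows that $\hat V_i\le(\Gamma-1)V^*/\lambda$. These particular iterates therefore stay bounded even when $\overline\epsilon\ge1+1/\lambda$.

### B. Lower Bound on the Lipschitz Constant

Let $n\ge2$. Write $\theta(x)\in[0,\pi]$ for the angle between $x$ and $e_1$, and put $e(\varphi)=e_1\cos\varphi+e_2\sin\varphi$. Our examples do not depend on $u$, so $\mathcal TV(x)=|x|^2+V(f(x))$ for them. They are built from maps of the form
$$f(x)=\rho|x|\,g(\theta(x))\,e\big(\varphi(\theta(x))\big),\qquad f(0)=0,\tag{9}$$
where $g:[0,\pi]\to[0,1]$ and $\varphi$ are continuous and piecewise smooth.

The map (9) is the composition of the 1-Lipschitz map $x\mapsto(|x|\cos\theta,|x|\sin\theta)$ with a map on a half-plane. In polar frames, the Jacobian of the latter is
$$\rho\begin{pmatrix}g&g'\\0&g\varphi'\end{pmatrix}.\tag{10}$$
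The supremum of the norm of (10) is thus a Lipschitz constant for $f$.

*Theorem 2:* Let $n\ge2$. There are constants $c_1,c_2>0$, depending only on $\lambda,\underline\epsilon,\overline\epsilon$, such that
$$c_1L^{N^*-1}\le K^*\le c_2L^{N^*-1}\qquad\text{for all }L\ge1.$$

*Proof:* The upper bound is Theorem 1 with $\kappa=1$ and $N=N^*$.

Every run has $\hat V_i(0)=0$ and $\hat V_1\ge\underline\epsilon|x|^2$, so $K^*\ge\sqrt{\underline\epsilon}$. This settles the lower bound when $N^*=1$ or $L$ is bounded. We may therefore put $N=N^*-1\ge1$ and $\alpha=\alpha_N$, and assume that $\ell=L/(2\sqrt\alpha)\ge2$. In (9), take
$$\rho=\sqrt\alpha,\qquad g(\theta)=(1-\ell\theta)_+,\qquad \varphi(\theta)=\min\{\ell\theta+\delta,\,1/\ell\},\qquad \delta=\frac{\ell-1}{\ell(\ell^N-1)}\le\ell^{-N}.$$
The norm of (10) is at most $\rho\sqrt{1+2\ell^2}\le L$.

The $N$th iterate of $\varphi$ at $0$ equals $1/\ell$, where $g$ vanishes. Since $\varphi$ is nondecreasing, $f^{N+1}\equiv0$. Hence $V^*(f(x))\le\sum_{j=1}^N\alpha^j|x|^2=\lambda|x|^2$, and $f\in\mathcal F(\lambda,L)$.

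Take a run whose square roots are $K$-Lipschitz, and put $Y_i=\inf_{r>0}\hat V_i(re(\delta))/r^2$. Since $f^N(re(\delta))=0$, the upper inequality in (1) gives
$$Y_i\le\bar Y:=\sum_{j=1}^N\overline\epsilon^{\,j}\alpha^{j-1},\qquad i\ge N.$$
Next, $f(re_1)=\sqrt\alpha\,re(\delta)$ and $|re_1-re(\delta)|\le r\delta$. The lower inequality in (1) therefore gives
$$\sqrt{Y_i}\ge\sqrt{\underline\epsilon(1+\alpha Y_{i-1})}-K\delta.$$
Passing to the lower limit in $i$, we obtain
$$K\delta\ge\min_{0\le Y\le\bar Y}\Big\{\sqrt{\underline\epsilon(1+\alpha Y)}-\sqrt Y\Big\}.$$
Condition (2) fails at $N$, which means that $(1-\underline\epsilon\alpha)\bar Y<\underline\epsilon$. The minimum is therefore positive, and it does not depend on $L$. As $\delta\le\ell^{-N}$, the lower bound follows. ∎

*Remark 2:* The example explains condition (2). A critic that cannot resolve the drift $\delta$ must value the ray through $e_1$ as if the state stayed on it forever. This produces the infinite sum. The true orbit ends after $N$ further steps, which limits the critic to the finite sum.

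## IV. Size of the Critic

From now on, $n\ge2$, $L>1$, and $a,b>0$ are fixed, and
$$\overline\epsilon=1+a/\lambda,\qquad\underline\epsilon=1-b/\lambda,\qquad\lambda\to\infty.\tag{11}$$
For $-b<\beta<1$, let $\tau(\beta)=-\ln(1-\beta)/\beta$, with $\tau(0)=1$. This is the solution of $\int_0^\tau e^{-\beta t}dt=1$. Define
$$F(\beta)=(b+\beta)\int_0^{\tau(\beta)}e^{(a-\beta)t}\,dt.$$
The substitution $ds=e^{-\beta t}dt$ gives
$$F(\beta)=(b+\beta)\int_0^1\exp\Big(a\int_0^s\frac{dv}{1-\beta v}\Big)ds.$$
Thus $F$ is continuous and strictly increasing. It tends to $0$ as $\beta\downarrow-b$, and $F(\beta)\ge b+\beta$. Hence there is a unique $\beta^*$ with $F(\beta^*)=1$. We put
$$\tau^*=\tau^*(a,b)=\tau(\beta^*).$$

### A. Lookup Tables

*Lemma 3:* Let $K,\Gamma\ge1$ and $0<\zeta<1/2$. There is a family $\mathcal C$ of size at most
$$(C_nK/\zeta)^n\log_2\big(2+\zeta^{-1}\ln(8\Gamma)\big),$$
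where $C_n$ depends only on $n$, with the following property. If $|x|^2/2\le V\le\Gamma|x|^2$ and $V\succeq_{w,K}V$, then some $\hat V\in\mathcal C$ satisfies $w(1-\zeta)^3V\le\hat V\le V$.

*Proof:* Partition each $D_j$ into at most $(C_nK/\zeta)^n$ cells of diameter at most $2^{j-1}\zeta/K$. For $x,y$ in one cell, $K|x-y|\le\zeta\sqrt{V(x)}$, so $V(y)\ge w(1-\zeta)^2V(x)$.

The infimum of $V$ over the cell lies in $[4^j/2,\,4^{j+1}\Gamma]$. Round it down to the form $4^{j+1}\Gamma(1-\zeta)^l$ with $l$ a nonnegative integer, and use the result as the value of $\hat V$ on the cell. At most $2+\zeta^{-1}\ln(8\Gamma)$ values of $l$ occur. Finally, set $\hat V(0)=0$. ∎

### B. Systems That Force the Critic to Store an Arbitrary Set

*Lemma 4:* Fix $0<\sigma<\tau<\tau^*$ and $1<\ell<L$. There are an integer $J$ and a constant $s>0$ such that, for all large $\lambda$, there exist:

- a finite set $P\subset\mathbb R^n$ with $|P|\ge(s\,\ell^{(\tau-\sigma)\lambda-1})^n$;
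- points $c_0,\dots,c_{J-1}$ with $c_j+P\subset D_0$;
- a system $f_A\in\mathcal F(\lambda,L)$ for each $A\subseteq P$.

For every run for $f_A$, there are $i\ge1$, $j<J$, and $t\in\mathbb R$ such that
$$A=\{z\in P:\hat V_i(c_j+z)\le t\}.\tag{12}$$

*Proof:* Put $G=1/(b+\beta^*)$ and $I_c=\int_0^\tau e^{(c-\beta^*)t}dt$. Since $\tau<\tau^*$, we have $I_0<1$ and $I_a<G$. Define
$$\Delta=\frac{G-I_a}2,\qquad\omega=e^{-\sigma/G},\qquad\xi=\frac{(1-\omega)\Delta}4,$$
and choose $J$ with $\omega^JG<\Delta/2$. These constants do not depend on $\lambda$.

*Step 1: The base system.* Let
$$N=\lfloor\tau\lambda\rfloor,\qquad h=\lfloor\sigma\lambda\rfloor,\qquad\rho=e^{-\beta^*/(2\lambda)},\qquad\theta_\star=\frac\pi{4\ell}.$$
Define $f_0$ by (9) with
$$\varphi(\theta)=\min\{\ell\theta+\delta,\pi/4\},\qquad g(\theta)=\big(\cos(\theta-\theta_\star)_+\big)_+,\qquad\delta=\frac\pi4\,\frac{\ell-1}{\ell^N-1}.$$
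Thus $g=1$ on $[0,\theta_\star]$ and $g=0$ on $[3\pi/4,\pi]$. The norm of (10) is at most $\rho\ell$ for $\theta<\theta_\star$. It is at most $\rho$ for $\theta>\theta_\star$, where $\varphi$ is constant. Hence $f_0$ is $L$-Lipschitz for large $\lambda$.

For $k\le N$, the $k$th iterate of $\varphi$ at $0$ is
$$\theta_k=\frac\pi4\,\frac{\ell^k-1}{\ell^N-1}\le\frac\pi4\,\ell^{k-N}.$$
In particular, $\theta_k\le\theta_\star$ for $k<N$. With $\vartheta=\theta_h$, we obtain
$$f_0^k(re_1)=r\rho^ke(\theta_k)\quad(k\le N),\qquad\vartheta\le\ell^{h-N}.\tag{13}$$

The sector $\Sigma=\{x:\theta(x)\le\pi/4\}\cup\{0\}$ contains the range of $f_0$. Every nonzero orbit in $\Sigma$ has angle $\pi/4$ from step $N$ onward. With $\nu=\cos(\pi/4-\theta_\star)<1$, it follows that
$$|f_0^k(x)|\le\rho^k\nu^{(k-N)_+}|x|,\qquad x\in\Sigma.\tag{14}$$
By Riemann sums, for $c\in\{0,a\}$,
$$\sum_{k\ge0}(1+c/\lambda)^{k+1}\rho^{2k}\nu^{2(k-N)_+}=\lambda(I_c+o(1)).\tag{15}$$

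*Step 2: Encoding the set.* Choose $J$ disjoint closed balls, with centers $c_j$ and a common radius $3s$, inside $\{1<|x|<2,\ \theta(x)>3\pi/4\}$. Then $s\le1/6$, and $f_0$ vanishes on these balls.

Put $r_j=r\rho^{jh}$ for $0\le j\le J$. Choose the constant $r>0$ so that all $r_j\le s$ for large $\lambda$. The $r_j$ stay bounded away from zero as $\lambda\to\infty$.

Let $P$ be a maximal $\vartheta$-separated subset of $\{|z|\le s\}$. Comparing volumes gives $|P|\ge(s/\vartheta)^n$, which is the required bound by (13). For $A\subseteq P$, let $\psi_A(z)=(\vartheta-\operatorname{dist}(z,A))_+$, with $\psi_\emptyset=0$. On the $j$th ball, define
$$f_A(x)=r_j\min\Big\{1,\frac{3s-|x-c_j|}{2s}\Big\}\,e\big(\psi_A(x-c_j)\big),$$
and put $f_A=f_0$ elsewhere. On each ball, $f_A$ has Lipschitz constant at most $1/2+s<1$ and vanishes on the boundary. Hence $f_A$ is $L$-Lipschitz. For $z\in P$,
$$f_A(c_j+z)=\begin{cases}r_je(\vartheta),&z\in A,\\ r_je_1,&z\notin A.\end{cases}\tag{16}$$

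The range of $f_A$ lies in $\Sigma$, where $f_A=f_0$, and $|f_A(x)|\le\rho|x|$. By (14) and (15),
$$V^*(f_A(x))\le\lambda(I_0+o(1))\rho^2|x|^2\le\lambda|x|^2$$
for large $\lambda$. Thus $f_A\in\mathcal F(\lambda,L)$.

*Step 3: Some critic separates the two rays.* Fix a run for $f_A$. For $x\in\Sigma$, iterating (1) gives
$$\hat V_i(x)\le\sum_{k<i}\overline\epsilon^{\,k+1}|f_0^k(x)|^2+\overline\epsilon^{\,i}C(1+\lambda)|f_0^i(x)|^2.$$
For large $\lambda$ we have $\overline\epsilon\rho^2\nu^2<1$, so the last term divided by $|x|^2$ tends to zero uniformly as $i\to\infty$. By (15), there is an index $i_*$ such that
$$\hat V_i(x)\le\lambda(G-\Delta)|x|^2,\qquad x\in\Sigma,\quad i\ge i_*.\tag{17}$$
Only $i_*$ depends on the run; the required size of $\lambda$ does not.

For $0\le j\le J$, put $i_j=i_*+(J-j)h$ and
$$X_j=\frac{\hat V_{i_j}(r_je_1)}{\lambda r_j^2},\qquad Y_j=\frac{\hat V_{i_j}(r_je(\vartheta))}{\lambda r_j^2}.$$
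By (17), $0\le Y_j\le G-\Delta$. Applying the lower inequality in (1) for $h$ steps along the orbit (13), we obtain
$$X_j\ge\frac1\lambda\sum_{k<h}\underline\epsilon^{\,k+1}\rho^{2k}+(\underline\epsilon\rho^2)^hY_{j+1}.$$
The first term tends to $(1-\omega)G$, and $(\underline\epsilon\rho^2)^h\to\omega$. Thus, for large $\lambda$,
$$X_j\ge(1-\omega)G+\omega Y_{j+1}-\xi,\qquad j<J.$$
Suppose that $X_j\le Y_j+\xi$ for all $j<J$. Then $G-Y_j\le\omega(G-Y_{j+1})+2\xi$, and so
$$G-Y_0\le\omega^JG+\frac{2\xi}{1-\omega}<\Delta.$$
This contradicts (17). Hence $X_j>Y_j+\xi$ for some $j<J$.

*Step 4: The next critic reveals the set.* Take this $j$, and let $i=i_j+1$. By (1) and (16),
$$\hat V_i(c_j+z)\le\overline\epsilon\,(4+\lambda r_j^2Y_j)\quad(z\in A),\qquad \hat V_i(c_j+z)\ge\underline\epsilon\,\lambda r_j^2(Y_j+\xi)\quad(z\in P\setminus A).$$
The second bound exceeds the first by at least $\underline\epsilon\lambda r_j^2\xi-(a+b)r_j^2G-4\overline\epsilon$. This is positive for large $\lambda$, which proves (12). ∎

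### C. Exact Growth Rates

*Theorem 3:* Let $n\ge2$, $L>1$, and $a,b>0$ be fixed, with tolerances (11). Then
$$\lim_{\lambda\to\infty}\frac{\ln B}{n\lambda\ln L}=\tau^*(a,b).$$

*Proof:* For the upper bound, fix $\beta\in(\beta^*,1)$, so that $F(\beta)>1$. This inequality persists when $a,b$ are replaced by slightly smaller positive numbers $a',b'$ with $b'+\beta>0$. Put $N=\lceil\tau(\beta)\lambda\rceil$.

For fixed $\beta'$, the sum $\lambda^{-1}\sum_{j=1}^N(1-\beta'/\lambda)^j$ tends to $\int_0^{\tau(\beta)}e^{-\beta't}dt$. This limit is strictly decreasing in $\beta'$ and equals $1$ at $\beta'=\beta$. Therefore $\alpha_N=1-(\beta+o(1))/\lambda$.

With tolerances $1-b'/\lambda$ and $1+a'/\lambda$, the left side of (2) tends to
$$(b'+\beta)\int_0^{\tau(\beta)}e^{(a'-\beta)t}dt>1,$$
while the right side tends to $1$. Hence (2) holds for large $\lambda$, and Section III-A applies to these tolerances. Since $w_N=1$, we have $\Gamma-1\le(1+a'/\lambda)^N\lambda=O(\lambda)$.

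Use the family of Lemma 3 with $K=K_N$, $w=1$, and $\zeta=\lambda^{-2}$. By Theorem 1 and induction, each $\hat V_{i+1}$ can be chosen in this family so that (6) holds with $\kappa=(1-\zeta)^{-3}$. As $\kappa=1+O(\lambda^{-2})$, inequality (7) implies (1) with the original tolerances (11). The family is therefore adequate, and its size is at most $\lambda^{O(1)}L^{nN}$. Now let $\beta\downarrow\beta^*$.

For the lower bound, let $\mathcal C$ be adequate and put $M=|P|$ in Lemma 4. A function has at most $M+1$ sublevel sets on each $c_j+P$. Every subset of $P$ arises as in (12), so
$$2^M\le J(M+1)\,\#\{V|_{D_0}:V\in\mathcal C\}.\tag{18}$$
Thus $B\ge M-\log_2(J(M+1))$, and
$$\liminf_{\lambda\to\infty}\frac{\ln B}{n\lambda}\ge(\tau-\sigma)\ln\ell.$$
Let $\sigma\downarrow0$, $\tau\uparrow\tau^*$, and $\ell\uparrow L$. ∎

A common way to justify (1) is to assume that the critic class approximates the relevant value functions well. The next theorem shows that this asks for much more. Let $B_{\rm opt}$ be the infimum of the sizes of families that contain, for each $f\in\mathcal F(\lambda,L)$, a function $V$ with $\underline\epsilon V^*\le V\le\overline\epsilon V^*$.

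*Theorem 4:* Under the hypotheses of Theorem 3,
$$\lim_{\lambda\to\infty}\frac{\ln B_{\rm opt}}{n\lambda\ln\lambda\,\ln L}=1.$$

*Proof:* Fix $0<\sigma<1$. Apply Lemma 1 repeatedly with $V=V'=V^*$ and $\Gamma=1+\lambda$, starting from $t=K=0$. This gives
$$V^*\succeq_{1-q^k,K}V^*,\qquad K=\sqrt{k(1+\lambda)}\,L^{k-1}.$$
For $k=\lceil(1+\sigma)(1+\lambda)\ln\lambda\rceil$, we have $q^k\le\lambda^{-1-\sigma}$. Lemma 3 with $\zeta=\lambda^{-2}$ then gives $B_{\rm opt}\le\lambda^{O(1)}L^{nk}$ for large $\lambda$.

For the lower bound, use the maps of Steps 1 and 2 of Lemma 4 with the parameters
$$\delta=0,\quad\rho^2=q,\quad J=1,\quad r_0=s,\quad N=\lfloor(1-\sigma)\lambda\ln\lambda\rfloor,\quad\vartheta=\tfrac\pi4\ell^{-N}.$$
These maps are $L$-Lipschitz. Assumption 2 holds because $|f_A(x)|^2\le q|x|^2$.

The ray through $e_1$ is now invariant, whereas the orbit of $se(\vartheta)$ reaches the angle $\pi/4$ after $N$ steps. Hence
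$$V^*(se_1)=(1+\lambda)s^2,\qquad V^*(se(\vartheta))\le s^2\Big[(1+\lambda)(1-q^N)+\frac{q^N}{1-\nu^2}\Big].$$
Since $q^N\ge e^{-N/\lambda}\ge\lambda^{\sigma-1}$, these values differ by at least $s^2\lambda^\sigma/2$ for large $\lambda$.

On $c_0+P$, we have $V^*(x)=|x|^2+V^*(f_A(x))$ with $|x|^2<4$. A function within the tolerances differs there from $V^*$ by $O(1)$. By (16), it therefore has $A$ as a sublevel set. Thus (18) holds with $M\ge(s\ell^N)^n$. Let $\sigma\downarrow0$ and $\ell\uparrow L$. ∎

*Remark 3:* The exact iterates converge to $V^*$ in relative error [1, Theorem 1]. The lower bound of Theorem 4 therefore also applies to any family that approximates all exact iterates to accuracy $O(1/\lambda)$. To attain the size in Theorem 3, a run must deliberately depart from them.

## V. Neural Network Critics and Examples

The lower bound does not depend on storing weights with finite precision.

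*Corollary 1:* Under the hypotheses of Theorem 3, let $\mathcal C$ be adequate. Suppose that its members are computed on $D_0$ by one feedforward architecture with $W$ real parameters. They may be arbitrary outside $D_0$.

1) If the network has ReLU activations and depth $H$, then $WH\ge L^{(\tau^*-o(1))n\lambda}$.
2) If the network has $\tanh$ activations, then $W\ge L^{(\tau^*-o(1))n\lambda/4}$.

*Proof:* Let $d$ be the Vapnik–Chervonenkis dimension of the sets $\{x\in D_0:V(x)\le t\}$, with $V\in\mathcal C$ and $t\in\mathbb R$. By Lemma 4, these sets cut out at least $2^M/J$ subsets of some $c_j+P$. By Sauer's lemma [14], they cut out at most $(M+1)^d$. Hence $d\ge L^{(\tau^*-o(1))n\lambda}$.

The threshold adds one parameter. The claims follow from the bounds $d=O(WH\log W)$ for ReLU networks [15] and $d=O(W^4)$ for sigmoidal networks [16]. ∎

The exponent $\tau^*$ decreases in both $a$ and $b$, because $F$ increases in both. It has a closed form when $a+b=1$. In that case $\beta^*=a/2$, as substitution in $F$ shows, and
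$$\tau^*(a,1-a)=\frac2a\ln\frac2{2-a}.$$
This rises from $1$ as $a\downarrow0$ to $\ln4$ as $a\uparrow1$. For a given total tolerance $a+b=1$, underestimation is thus cheaper than overestimation.

The value $a=1$ is the edge of the convergence range of [1]. Even there the exponent is positive; for example, $\tau^*(1,1)\approx0.85$.

As a finite example, take $\lambda=10$, $\underline\epsilon=0.95$, and $\overline\epsilon=1.05$. Direct evaluation of (2) gives $N^*=12$. The asymptotic prediction is $\lambda\tau^*(1/2,1/2)=40\ln(4/3)\approx11.5$.

## VI. Conclusion

For Lipschitz systems with quadratic utility in dimension at least two, we determined how complex a critic must be to satisfy the relative error condition of approximate value iteration. At tolerances of order $1/\lambda$, the worst-case size is exponential in $\lambda$, with an explicit rate that envelope value iteration attains. This is smaller by a factor of order $\ln\lambda$ in the exponent than the size needed to approximate $V^*$ equally well.

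The results concern representation rather than computing time, and they are worst-case statements over the whole Lipschitz class. Systems with more structure can need far less, as the linear quadratic case shows. The corresponding rates for smooth or uniformly controllable systems, and for policy iteration, are not determined here.

## References

[1] D. Liu, H. Li, and D. Wang, "Error bounds of adaptive dynamic programming algorithms for solving undiscounted optimal control problems," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 6, pp. 1323–1334, 2015.

[2] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, no. 8, pp. 1249–1260, 2006.

[3] A. Rantzer, "Relaxed dynamic programming in switching systems," *IEE Proc. Control Theory Appl.*, vol. 153, no. 5, pp. 567–574, 2006.

[4] D. Liu and Q. Wei, "Finite-approximation-error based optimal control approach for discrete-time nonlinear systems," *IEEE Trans. Cybern.*, vol. 43, no. 2, pp. 779–789, 2013.

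[5] A. Heydari, "Theoretical and numerical analysis of approximate dynamic programming with approximation errors," arXiv:1412.6095, 2014.

[6] R. Postoyan, M. Granzotto, L. Buşoniu, B. Scherrer, D. Nešić, and J. Daafouz, "Stability guarantees for nonlinear discrete-time systems controlled by approximate value iteration," in *Proc. IEEE Conf. Decis. Control*, 2019.

[7] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, no. 4, pp. 466–488, 1989.

[8] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *J. Mach. Learn. Res.*, vol. 9, pp. 815–857, 2008.

[9] H. Harder and S. Peitz, "On the continuity and smoothness of the value function in reinforcement learning and optimal control," arXiv:2403.14432, 2024.

[10] K. Dong, Y. Luo, T. Yu, C. Finn, and T. Ma, "On the expressivity of neural networks for deep reinforcement learning," in *Proc. Int. Conf. Mach. Learn.*, 2020.

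[11] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

[12] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, pp. 837–842, 1934.

[13] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in functional spaces," *Amer. Math. Soc. Transl. Ser. 2*, vol. 17, pp. 277–364, 1961.

[14] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, pp. 145–147, 1972.

[15] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, vol. 20, no. 63, pp. 1–17, 2019.

[16] M. Karpinski and A. Macintyre, "Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks," *J. Comput. Syst. Sci.*, vol. 54, no. 1, pp. 169–176, 1997.
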